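# CONVEX MINIMIZATION WITH HIDDEN STRUCTURE IN UNIFORMLY CONVEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Methods using only values and subgradients are given for minimizing a convex function that is smooth, at each point, along an unknown subspace of codimension $m$, in a Banach space uniformly convex of power type. In infinite-dimensional $L_p$, $1<p<\infty$, their number of oracle calls is optimal among deterministic methods, up to logarithmic factors. The same upper bound holds whenever the space also has the UMD property; without this property it can fail, and the worst-case exponent of $m$ is determined.

## Introduction.

This paper concerns the problem

$$\min\{f(x)\mid x\in Q\},\tag{1}$$

where $f$ is a continuous convex function on a real Banach space $E$, and $Q$ is closed and convex. A solution $x^*$ lies within distance $R$ of a given point $\bar x\in Q$. An oracle reports $f(x)$ and one subgradient $f'(x)$. We count the calls needed to reach an error $\varepsilon$ in the value of $f$. Auxiliary problems not involving $f$ are assumed to be solved exactly.

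Nemirovskii and Nesterov /1/ treated two situations separately. In one, $E$ is an $r$-smooth Banach space and $f$ is smooth. In the other, $E$ is Hilbert and $f=F(f_1,\dots,f_m)$, where $F$ is known and the gradients of all the smooth functions $f_i$ are available. We ask what can be done when $E$ is a Banach space and the structure of $f$ exists but is hidden from the method.

Let $1\le\sigma\le2$. We call a differentiable convex function $f_i$ *$\sigma$-smooth with constant $L_i$* if

$$f_i(y+h)\le f_i(y)+\langle f_i'(y),h\rangle+L_i\|h\|^\sigma\qquad\text{for all }y,h\in E.$$

We write $f\in\mathcal S(m,L,\sigma)$ if $f$ is continuous and convex and, for every $y\in E$, there is a subspace $W(y)\subset E^*$ of dimension at most $m$ such that

$$f(y+h)\le f(y)+L\|h\|^\sigma\qquad\text{for all $h$ annihilated by }W(y).\tag{2}$$

This class contains the compositions of /1/. Indeed, let $F$ be convex and non-decreasing in the arguments for which $f_i$ is not affine, and let $F(u+t(L_1,\dots,L_m))\le F(u)+Lt$ for $t\ge0$. Then (2) holds with $W(y)$ spanned by the $f_i'(y)$. The method is told neither the subspaces $W(y)$ nor any representation of $f$.

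Put $q=r/(r-1)$ and $\omega=\sigma-1+\sigma/q$. For a $\sigma$-smooth $f$, the method of /1/ needs of order $(LR^\sigma/\varepsilon)^{1/\omega}$ calls. Given the parameters of the class and a bound $G$ on the subgradients, our methods need

$$m+\bigl(m^{b}LR^\sigma/\varepsilon\bigr)^{1/\omega}$$

calls, up to a constant and a power of $\ln(3m+2GR/\varepsilon)$. The exponent $b$ is as follows.

| Functions | Space | $b$ |
|---|---|---|
| $\mathcal S(m,L,\sigma)$ | any $r$-smooth | $3\sigma/2-1$ |
| $\mathcal S(m,L,\sigma)$ | $r$-smooth and UMD | $\sigma-1$ |
| maximum of $m$ $\sigma$-smooth functions, the oracle returning the gradient of an active one | any $r$-smooth | $\sigma-1$ |

For deterministic methods, the last two rows are sharp up to logarithms in infinite-dimensional $L_p$. The exponent in the first row cannot be replaced by any smaller one valid in all $r$-smooth spaces.

Take, for example, $r=\sigma=2$ and $\varkappa=LR^2/\varepsilon\ge m$. In $L_p$, $1<p\le2$, the complexity is about $(m\varkappa)^{1/2}$. In other 2-smooth spaces it is almost $m\varkappa^{1/2}$, although smooth functions are minimized there at the Hilbert rate. Thus, once the structure is hidden, the smoothness exponent of the space no longer determines the complexity. The functions showing this belong to $\mathcal S$; whether compositions alone can show it is left open.

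The earlier results on hidden structure known to us are Euclidean. Condition (2) is a global, quantitative relative of the $\mathcal{VU}$-decomposition /2/. For functions with $m$ unknown smooth pieces and quadratic growth with constant $l$, Zhang and Sra /3/ halve the error in $O(m^2L/l)$ calls, and Lin and Zhang /4/ in $O(m(L/l)^{1/2})$ calls. Gladin /5/ adapts cutting-plane methods to the dimension of the observed gradients. Obozov and Gasnikov /6/ join the finite-dimensional and dimension-free rates by means of a regularized determinant. Our procedure uses no inner product or volume in $E$, and a determinant appears only in its analysis.

Several devices are borrowed:

- Cuts whose slack has grown are dropped in /7/, and the tangent of a dropped penalty is retained in /6/.
- Acceleration through a test at a convex combination of two points follows /8, 6/, and its connection with points that move little appears in /9/.
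- The function $U$ below is Burkholder's /10/. Such functions were brought into online learning in /11/.
- Triangular matrices are compared with subspaces of small dimension in the theory of reduced bases /12/, where a factor $m^{1/2}$ likewise separates Hilbert spaces from general ones.

We now fix the notation. The optimal value in (1) is $f^*$, and $\|\cdot\|_*$ is the norm of $E^*$. For $1<r\le2$, the space $E$ is *$r$-smooth* if, for some $\mu>0$,

$$2\|(x+y)/2\|^q+\mu\|x-y\|^q\le\|x\|^q+\|y\|^q\qquad\text{for all }x,y.\tag{3}$$

By duality this is the definition in /1/, which is phrased in terms of $\|\cdot\|_*^r$. Such a space is reflexive.

The letters $\theta_j$ denote independent uniform signs, and $\gamma_j$ independent standard Gaussian variables. We use the *UMD property* in the following standard form /13, Chapter 4/: there is $\beta$ such that

$$\mathbf E\Big\|\sum_j\theta_jc_jh_j\Big\|^2\le\beta^2\,\mathbf E\Big\|\sum_j\theta_jh_j\Big\|^2\tag{4}$$

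for all finite sequences in which $h_j\in E$ and $c_j\in[-1,1]$ depend only on $\theta_1,\dots,\theta_{j-1}$. The spaces $L_p$ and the Schatten classes $S_p$, $1<p<\infty$, are UMD and $r$-smooth with $q=\max\{2,p\}$, see /13, 14/.

Unless otherwise stated, $C$ denotes constants depending only on $q$, $\mu$ and, where UMD is assumed, $\beta$. If $E$ is $r$-smooth, then $E^*$ has type $r$ and $E$ has cotype $q$. Consequently /13, Chapter 7/, for all $\varphi_j\in E^*$ and $d_j\in E$,

$$\mathbf E\Big\|\sum_{j=1}^n\gamma_j\varphi_j\Big\|_*^2\le Cn^{2/r}\max_j\|\varphi_j\|_*^2,\qquad \mathbf E\Big\|\sum_j\gamma_jd_j\Big\|^2\le C\,\mathbf E\Big\|\sum_j\theta_jd_j\Big\|^2.\tag{5}$$

## 1. A cutting procedure in Banach space.

**1.** In this section $E$ is $r$-smooth, and $Q$ is a closed convex subset of the unit ball containing $0$. The procedure uses a regularizer $V(x;D)$ which depends on the list $D=(d_1,\dots,d_t)$ of the displacements made so far. There are two versions.

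*Version I* is available in every $r$-smooth space:

$$V(x;D)=\|x\|^q-\Gamma(D),\qquad\Gamma(D)=\mu\sum_j\|d_j\|^q.$$

*Version II* requires the UMD property. Let

$$U(x,y)=\inf\mathbf E\Big[\beta^2\Big\|x+\sum_j\theta_jh_j\Big\|^2-\Big\|y+\sum_j\theta_jc_jh_j\Big\|^2\Big],$$

where the infimum is over the sequences allowed in (4), and put

$$V(x;D)=\beta^{-2}\,\mathbf E\,U\Big(x,\tfrac12\sum_j\theta_jd_j\Big),\qquad\Gamma(D)=(2\beta)^{-2}\,\mathbf E\Big\|\sum_j\theta_jd_j\Big\|^2.$$

**Lemma 1.** *In both versions $V(\cdot\,;D)$ is convex and continuous, and:*

*1) $V(x;\varnothing)\ge V(0;\varnothing)=0$, and $V(x;D)\le1-\Gamma(D)$ for $x\in Q$;*

*2) $2V(z-d/2;D)\le V(z;D)+V(z-d;D,d)$ for all $z,d\in E$;*

*3) if $z\in Q$, and $P:Q\to(-\infty,\infty]$ is convex, lower semicontinuous and not identically $\infty$, then there is $z'\in Q$ at which the function $x\mapsto V(x;D,z-z')+P(x)$ attains its minimum over $Q$.*

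*Proof.* In version I, assertion 1) is clear and 2) is (3). Assertion 3) follows from weak compactness, since the list affects $V$ only through an additive constant.

Consider version II. The zero sequence gives $U(x,y)\le\beta^2\|x\|^2-\|y\|^2$, and then (4) gives $U(0,0)=0$. Also $U(-x,-y)=U(x,y)$. As an infimum of concave functions, $U$ is concave in $y$. Take $(h,c)$ as the first term of a sequence, and continue it separately for each value of $\theta_1$. This gives

$$2U(x,y)\le U(x+h,y+ch)+U(x-h,y-ch),\qquad|c|\le1.\tag{1.1}$$

With $c=1$ we obtain $U(y,y)\ge0$. With $c=0$ we then obtain

$$U(x,y)\ge-U(2y-x,y)\ge-\beta^2\|2y-x\|^2.$$

So $U$ is bounded on bounded sets. Hence it is continuous in $y$, and by (1.1) the function $x\mapsto U(x,y+cx)$ is convex and continuous for $|c|\le1$. This proves the convexity and continuity of $V$, and assertion 1).

By (1.1), for a sign $\theta$,

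$$2U(z-d/2,y)\le U(z,y-\theta d/2)+U(z-d,y+\theta d/2).$$

Average over $\theta$. By concavity, the mean of the first term on the right is at most $U(z,y)$. This proves 2).

For 3), take $w\in Q$ with $P(w)<\infty$, and put

$$B(x,w)=V(x;D,z-x)+P(x)-V(w;D,z-x)-P(w).$$

The first term is convex in $x$ by (1.1) with $c=\pm1/2$. The term $-V(w;D,z-x)$ is convex in $x$ by the concavity of $U$. Therefore the sets $Q_w=\{x\in Q\mid B(x,w)\le0\}$ are closed and convex, hence weakly compact.

Further, $B$ is concave in $w$ and $B(w,w)=0$. So the convex hull of any $w_1,\dots,w_n$ is covered by $Q_{w_1},\dots,Q_{w_n}$. By the Knaster–Kuratowski–Mazurkiewicz lemma, every finite family of the sets $Q_w$ has a common point. By compactness they all have a common point $z'$, which is the point required. ∎

**2.** The procedure $\mathfrak P(N)$ names points $z_0,z_1,\dots$ of $Q$, and after naming $z_{t-1}$ it receives a functional $a_t\in E^*$. It uses the continuously differentiable convex penalty

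$$\psi(s)=\begin{cases}s^2-96s,&s\le32,\\ \psi_0(s),&s\ge32,\end{cases}\qquad\text{where }\psi_0(s)=-32s-1024.$$

*Step 0. Start.* Set $z_0=0$ and $P_0\equiv0$.

*Step 1. Iteration $t$, for $t=1,\dots,N$.* Receive $a_t$. If $\langle a_t,z_{t-1}-x\rangle\le0$ for all $x\in Q$, stop. Otherwise:

a) by Lemma 1, choose $z_t\in Q$ minimizing over $x\in Q$ the function

$$32N\,V(x;d_1,\dots,d_{t-1},z_{t-1}-z_t)+P_{t-1}(x)-94\ln\langle a_t,z_{t-1}-x\rangle,$$

whose value is $+\infty$ where the argument of the logarithm is not positive;

b) set

$$d_t=z_{t-1}-z_t,\qquad u_t=a_t/\langle a_t,d_t\rangle,\qquad s_t(x)=\langle u_t,z_{t-1}-x\rangle;$$

c) form $P_t$ by adding $\psi(s_t(\cdot))$ to $P_{t-1}$, and then permanently replacing by $\psi_0(s_j(\cdot))$ every term $\psi(s_j(\cdot))$ for which $s_j(z_t)\ge32$.

*Note 1.* In version I, part a) is a convex minimization. In version II it is a convex-concave problem involving $U$. We make no claim about the arithmetic cost of either.

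**3.** The next theorem shows that the cuts cannot all stay clear of a set which is thick outside a few directions, even though those directions are unknown.

**Theorem 1.** *There is $K\ge1$, depending only on $q$, $\mu$ and, in version II, $\beta$, with the following property. Let $k,m\ge1$ be integers, let $\delta,\rho>0$, and let $\Lambda\ge\ln(3m+1/\delta)$. Put $\chi=(m\Lambda)^{1/2}$ in version I and $\chi=1$ in version II. Suppose that*

$$N\ge Kkm\Lambda,\qquad\rho\ge K\chi N^{-1/q}.\tag{1.2}$$

*Then, for any run of $\mathfrak P(N)$, any $x^*\in Q$, and any subspaces $W_1,\dots,W_k\subset E^*$ of dimension at most $m$, at least one of the functionals received violates the inequality*

$$\langle a_t,z_{t-1}-x^*\rangle>\max\{\delta\|a_t\|_*,\ \rho\min_i\operatorname{dist}(a_t,W_i)\}.\tag{1.3}$$

We shall see that the matrix $(\langle u_j,d_t\rangle)$ is nearly triangular. The following lemma says that such a matrix is far from every matrix of small rank. By $|X|_1$ we denote the sum of the singular values of $X$.

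**Lemma 2.** *Let $X$ be an $n\times n$ matrix with $X_{jj}=1$ and $\sum_{t>j}X_{jt}^2\le2^{11}$ for all $j$, and with $|X|_1\le Hn$. Suppose that $X=Y+B$, where $\operatorname{rank}Y\le m$, $m\ge1$, and $|B|_1\le2^{-18}n$. Then $n\le c_0m\ln(2+H)$, with an absolute constant $c_0$.*

*Proof.* Put $\nu=\lfloor2^{-15}n\rfloor$. We may assume $\nu>m$, so that $\nu\ge2^{-16}n$.

Choose a principal $\nu\times\nu$ submatrix uniformly at random. The expected sum of squares of its entries above the diagonal is at most $2^{11}n(\nu/n)^2\le\nu/16$. Fix a submatrix $X'$ satisfying this bound, and let $Z$ be its part above the diagonal. Then $|Z|_1\le\nu^{1/2}(\nu/16)^{1/2}=\nu/4$.

The matrix $X'-Z$ is triangular with determinant 1. Let $\lambda_1\ge\dots\ge\lambda_\nu$ be its singular values. Passing to a submatrix increases neither the rank nor $|\cdot|_1$. Therefore $X'-Z$ differs from a matrix of rank at most $m$ by at most $2^{-18}n+\nu/4\le\nu/2$ in the norm $|\cdot|_1$. With $H'=4(2^{16}H+1)$, we thus have

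$$\sum_{i>m}\lambda_i\le\nu/2,\qquad\sum_i\lambda_i\le Hn+\nu/4\le H'\nu/4.$$

Use $\ln\lambda\le\ln H'+\lambda/H'-1$ for $i\le m$, and $\ln\lambda\le\lambda-1$ for $i>m$. This gives

$$0=\sum_i\ln\lambda_i\le m\ln H'+\nu/4+\nu/2-\nu.$$

Hence $\nu\le4m\ln H'$. ∎

*Proof of Theorem 1.* Suppose that (1.3) holds for all the functionals received. Then the procedure does not stop early, and $s_t(x^*)>0$ for all $t$. Put $V_t=V(\cdot\,;d_1,\dots,d_t)$ and $\Phi_t=32NV_t+P_t$.

The point $z_t$ minimizes $\Phi_t$ over $Q$. For $t=0$ this follows from Lemma 1. For $t\ge1$ we have $s_t(z_t)=1$ and $\psi'(1)=-94$, so $\psi(s_t)$ has the same derivative at $z_t$ as the logarithmic term in a). The replacements in c) change neither values nor derivatives at $z_t$. Thus the first-order optimality condition at $z_t$ is preserved, and $\Phi_t$ is convex. Note also that

$$P_t(z_t)=P_{t-1}(z_t)+\psi(1)=P_{t-1}(z_t)-95.$$

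Let $J_0$ be the set of indices whose terms are never replaced. For $j\in J_0$ and $j<t$, the term $\psi(s_j)$ is quadratic on the segment $[z_{t-1},z_t]$. By assertion 2) of Lemma 1 and the convexity of the other terms,

$$2\Phi_{t-1}(z_{t-1})\le2\Phi_{t-1}(z_{t-1}-d_t/2)\le\Phi_{t-1}(z_{t-1})+32NV_t(z_t)+P_{t-1}(z_t)-\frac12\sum_{j\in J_0,\ j<t}\langle u_j,d_t\rangle^2.$$

Summing over $t$, and using $\Phi_0(z_0)=0$, we find

$$\Phi_N(z_N)\ge-95N+\frac12\sum_{j\in J_0}\sum_{t>j}\langle u_j,d_t\rangle^2.$$

On the other hand $\Phi_N(z_N)\le\Phi_N(x^*)$, and $\psi(s)\le-32s$ for $s\ge0$. Writing $\Gamma=\Gamma(d_1,\dots,d_N)$ and using assertion 1) of Lemma 1, we obtain

$$32N\Gamma+32\sum_js_j(x^*)+1024(N-|J_0|)+\frac12\sum_{j\in J_0}\sum_{t>j}\langle u_j,d_t\rangle^2\le128N.\tag{1.4}$$

All four terms are non-negative. In particular $\Gamma\le4$, and at most $N/8$ indices lie outside $J_0$. Each of the conditions

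$$s_j(x^*)\le32,\qquad\sum_{t>j}\langle u_j,d_t\rangle^2\le2^{11},\qquad\|d_j\|^q\le\frac{32}{\mu N}\quad\text{(the last in version I only)}$$

fails for at most $N/8$ indices of $J_0$. So they all hold on a set $J$ with $|J|\ge N/2$.

For $j\in J$, divide (1.3) by $\langle a_j,d_j\rangle$. This gives

$$\|u_j\|_*\le32/\delta,\qquad u_j=w_j+b_j,\qquad w_j\in W_{i(j)},\qquad\|b_j\|_*\le32/\rho.\tag{1.5}$$

For any $S\subset J$, the matrix $X=(\langle u_j,d_t\rangle)_{j,t\in S}$ satisfies the diagonal and row conditions of Lemma 2. It splits as $X=Y+B$, with $Y=(\langle w_j,d_t\rangle)$ and $B=(\langle b_j,d_t\rangle)$.

*Version I.* Let $n=\lceil K_1m\Lambda\rceil$, where $K_1\ge1$ is chosen below. If $K\ge4K_1$, there is a set $S\subset J$ of $n$ indices with the same $i(j)$. For this set $\operatorname{rank}Y\le m$. The norm $|\cdot|_1$ of an $n\times n$ matrix is at most $n^{3/2}$ times its largest entry in absolute value. Hence

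$$|B|_1\le Cn^{3/2}N^{-1/q}/\rho\le CK_1^{1/2}n/K,\qquad|X|_1\le Cn^{3/2}/\delta.$$

If $K$ is large enough in terms of $K_1$, Lemma 2 gives

$$K_1m\Lambda\le c_0m\ln(2+Cn^{1/2}/\delta)\le Cm(\Lambda+\ln K_1).$$

Since $\Lambda\ge1$, this is false for a sufficiently large constant $K_1$.

*Version II.* Take $S=J$ and $n=|J|$, so that $\operatorname{rank}Y\le km$. Let $O$ be an orthogonal matrix indexed by $J$. Then $\gamma'_t=\sum_jO_{jt}\gamma_j$ are again independent standard Gaussian variables. For any $\varphi_j\in E^*$, the Cauchy–Schwarz inequality, (5) and $\Gamma\le4$ give

$$\sum_{j,t\in J}O_{jt}\langle\varphi_j,d_t\rangle=\mathbf E\Big\langle\sum_{j\in J}\gamma_j\varphi_j,\ \sum_{t\in J}\gamma'_td_t\Big\rangle\le Cn^{1/r}\max_j\|\varphi_j\|_*.$$

The maximum of the left side over $O$ is $|(\langle\varphi_j,d_t\rangle)|_1$. Therefore, by (1.5) and (1.2),

$$|B|_1\le Cn^{1-1/q}/\rho\le Cn/K,\qquad|X|_1\le Cn/\delta.$$

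For large $K$, Lemma 2 gives $N/2\le n\le Ckm\Lambda$, contrary to (1.2). ∎

## 2. Minimization of functions with hidden structure.

**1.** Let $E$ be $r$-smooth, and let $\|f'(x)\|_*\le G$ for $x\in Q$, $\|x-\bar x\|\le R$. The numbers $m,L,\sigma,G,R,\varepsilon$ are given. Put

$$\Lambda=\ln(3m+2GR/\varepsilon),\qquad M=m\Lambda.$$

We distinguish three cases.

*Case a.* $f\in\mathcal S(m,L,\sigma)$. We use version I and put $\chi=M^{1/2}$.

*Case b.* $f\in\mathcal S(m,L,\sigma)$ and $E$ is UMD. We use version II and put $\chi=1$.

*Case c.* $f=\max\{f_1,\dots,f_m\}$, where the $f_i$ are convex and $\sigma$-smooth with constant $L$. The oracle returns $f_i'(x)$ for some $i$ with $f_i(x)=f(x)$; it need not disclose $i$. We use version I and put $\chi=\Lambda^{1/2}$.

After a translation and a change of scale we may assume $\bar x=0$ and $R=1$. We replace $Q$ by its intersection with the unit ball.

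**2.** The method $\mathfrak M$ consists of stages indexed by $T=1,2,4,\dots$. With $K$ from Theorem 1, put

$$N_T=\lceil9KTM\rceil,\qquad\rho_T=K\chi(TM)^{-1/q},\qquad\Delta_T=\max\{\varepsilon,\ 2LT^{1-\sigma}\rho_T^\sigma\}.\tag{2.1}$$

*Step 0. Stage $T=1$.* Run $\mathfrak P(N_1)$ with $a_t=f'(z_{t-1})$. Let $y$ be the best point at which the oracle was called.

*Step 1. Stage $T\ge2$.* Start $\mathfrak P(N_T)$ afresh. Until it terminates, repeat the following, with $z$ its current point:

a) call the oracle at $x=y+(z-y)/T$;

b) if $f(x)\le f(y)-\Delta_T/(2T)$, replace $y$ by $x$; otherwise pass $f'(x)$ to the procedure.

The method returns $y$ after the first stage at which $\Delta_T=\varepsilon$.

**3.** The cost of the method is bounded as follows.

**Theorem 2.** *In each of Cases a, b, c of Para. 1, the method $\mathfrak M$ returns $y\in Q$ with $f(y)-f^*\le\varepsilon$ after at most*

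$$C\Big[M+\big(\chi^\sigma M^{\sigma-1}LR^\sigma/\varepsilon\big)^{1/\omega}\Big]\tag{2.2}$$

*oracle calls.*

*Proof.* We show by induction that $f(y)-f^*\le\Delta_T$ at the end of stage $T$.

The second entry of the maximum in (2.1) equals $2L(K\chi)^\sigma M^{-\sigma/q}T^{-\omega}$. Since $\omega\le2$, we have $\Delta_{T/2}\le4\Delta_T$. By the induction hypothesis, $y$ is therefore replaced at most $8T$ times during a stage $T\ge2$.

Suppose that the claim fails at stage $T$, and write $\Delta=\Delta_T$, $\rho=\rho_T$. Consider a call at a point $x$ whose subgradient $a=f'(x)$ is passed to the procedure. Put $p=x^*$ if $T=1$, and $p=y+(x^*-y)/T$ otherwise. Then

$$x-p=(z-x^*)/T,\qquad f(x)-f(p)>\Delta/(2T).\tag{2.3}$$

For $T=1$ the inequality holds because every point called has error greater than $\Delta$. For $T\ge2$ we have $f(y)-f^*>\Delta$ throughout the stage. Convexity then gives $f(p)<f(y)-\Delta/T$, whereas $f(x)>f(y)-\Delta/(2T)$.

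Let $\delta=\varepsilon/(2G)$. From (2.3) and the subgradient inequality,

$$\langle a,z-x^*\rangle>\Delta/2\ge\delta\|a\|_*.$$

In Cases a and b let $W=W(p)$. If $h$ is annihilated by $W$ and $\|h\|\le\rho/T$, then (2) and (2.1) give

$$f(x)+\langle a,p+h-x\rangle\le f(p+h)\le f(p)+L(\rho/T)^\sigma\le f(p)+\Delta/(2T).\tag{2.4}$$

In Case c we have $a=f_i'(x)$ with $f_i(x)=f(x)$, and we let $W$ be spanned by $f_i'(p)$. Then (2.4) holds with $f_i(p+h)$ in place of $f(p+h)$.

The supremum of $\langle a,h\rangle$ over the admissible $h$ is $(\rho/T)\operatorname{dist}(a,W)$. So (2.3) and (2.4) give

$$\langle a,z-x^*\rangle>\rho\operatorname{dist}(a,W).$$

The point $p$ takes at most $9T$ values during the stage. Thus every functional passed to the procedure satisfies (1.3). In Cases a and b there are at most $9T$ subspaces of dimension at most $m$. In Case c there are at most $9Tm$ subspaces of dimension at most 1. In all cases (1.2) holds by (2.1). This contradicts Theorem 1, and the induction is complete.

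Stage $T$ makes at most $N_T+8T\le CTM$ calls. The index of the last stage is at most $1+C(\chi^\sigma M^{-\sigma/q}L/\varepsilon)^{1/\omega}$. Summing the geometric progression, and using $\omega-\sigma/q=\sigma-1$, we obtain (2.2). ∎

*Note 2.* The renewal scheme of /1/ applies. Suppose that $\|f'\|_*\le G$ on $Q$ and that $f(x)-f^*\ge l\operatorname{dist}(x,X^*)^\sigma$ on $Q$, where $X^*$ is the solution set. A point with error $2\varepsilon$ is then within $R=(2\varepsilon/l)^{1/\sigma}$ of $X^*$. By Theorem 2, the error can be reduced to $\varepsilon$ in $C[M+(\chi^\sigma M^{\sigma-1}L/l)^{1/\omega}]$ calls.

## 3. Unimprovability of the estimates.

**1.** In this section $Q=E$ and $\bar x=0$. Methods are deterministic and may call the oracle anywhere. As in /15, 16/, we use a resisting oracle and a smoothed maximum.

**Lemma 3.** *For every integer $T\ge1$ there is a continuously differentiable convex function $g:\mathbb R^T\to\mathbb R$, with $\|g'\|_1\le1$, such that:*

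*1) $g\ge-1$; $g(\xi)=-1$ if all $\xi_j\le-1$; and $g(\xi)\ge-1/2$ if $\xi_T=0$;*

*2) if $\xi_j=\dots=\xi_T=0$, then $\partial_kg(\xi)=0$ for $k>j$;*

*3) $g(\xi+e)\le g(\xi)+\langle g'(\xi),e\rangle+4T^{\sigma-1}\|e\|_\infty^\sigma$ for $1\le\sigma\le2$.*

*Proof.* Let $\eta=1/(2T)$. Put $\phi(\tau)=\exp(\tau)-1$ for $\tau\le0$, and $\phi(\tau)=\tau$ for $\tau\ge0$. With $\xi_0=-1$, define

$$g_T=\xi_T,\qquad g_j=g_{j+1}+\eta\,\phi\big((\xi_j-g_{j+1})/\eta\big)\quad(0\le j<T),\qquad g=g_0.$$

The expression for $g_j$ is convex in $(\xi_j,g_{j+1})$. Its partial derivatives are $\pi_j=\phi'((\xi_j-g_{j+1})/\eta)\in(0,1]$ and $1-\pi_j$. So every $g_j$ is convex and non-decreasing, and $\|g_j'\|_1\le1$.

Assertion 1) follows from $g_j\ge\max\{\xi_j,g_{j+1}-\eta\}$ and $g(-1,\dots,-1)=-1$. In the situation of 2), with $j<T$, we have $g_{j+1}=0$, so that $\pi_j=1$.

For 3), differentiate along a line with direction $e$, where $\|e\|_\infty=1$ and $e_0=0$. We have $\dot g_j=\pi_je_j+(1-\pi_j)\dot g_{j+1}$. Since $\ln\phi'$ is 1-Lipschitz, $|\dot\pi_j|\le2\pi_j/\eta$ almost everywhere. Therefore

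$$\ddot g_j\le4\pi_j/\eta+(1-\pi_j)\ddot g_{j+1},$$

and by induction $\ddot g\le4/\eta=8T$ almost everywhere. For general $e$, the remainder in 3) is thus at most $\min\{2\|e\|_\infty,4T\|e\|_\infty^2\}\le4T^{\sigma-1}\|e\|_\infty^\sigma$. ∎

An *$N$-rule* is a strategy which is shown points $x_1,\dots,x_N$ one at a time, and answers $x_t$ with a functional $u_t\in E^*$ vanishing at $x_1,\dots,x_t$. We require that at the end there is always $x^*$ with $\|x^*\|\le1$ and $\langle u_t,x^*\rangle\le-1$ for all $t$.

**Lemma 4.** *Let $N=mT$, and let an $N$-rule be given. For every method making fewer than $N$ calls, the functionals of some run of the rule can be arranged in an $m\times T$ table $(u_{ij})$ so that the method has error at least $1/2$ on*

$$f=\max_{1\le i\le m}f_i,\qquad f_i(x)=g(\langle u_{i1},x\rangle,\dots,\langle u_{iT},x\rangle).\tag{3.1}$$

*Here $f$ is minimized at $x^*$, and the oracle returns the gradient of the first active $f_i$.*

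*Proof.* Begin with an empty table. When the method names $x_t$, obtain $u_t$ from the rule. All functionals placed now or later vanish at $x_t$, so the values $f_i(x_t)$ are already determined. Let $i$ be the first index at which they are maximal.

Put $u_t$ in the leftmost vacant place of row $i$ or, if that row is full, of any unfilled row. By assertion 2) of Lemma 3, $f_i'(x_t)$ involves only functionals now in the table. So the reply is correct for the final function.

Treat the output of the method as the next point, repeated until there are $N$ points. The functional $u_N$ occupies the last place of some row and vanishes at every $x_t$. Hence $f(x_t)\ge-1/2$ for all $t$, whereas $f(x^*)=-1=\min f$. ∎

**2.** We first consider Cases b and c. Suppose that $E$ is reflexive and that, for every $n$, there are $e_1,\dots,e_n\in E^*$ with

$$\|c\|_r\le\Big\|\sum_ic_ie_i\Big\|_*\le2\|c\|_r\qquad\text{for all }c\in\mathbb R^n.\tag{3.2}$$

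For $r=2$ this holds in every infinite-dimensional space, by Dvoretzky's theorem. For infinite-dimensional $L_p$ or $S_p$ with $p>2$, it holds with $r=p/(p-1)$: take disjointly supported functions or diagonal operators.

**Theorem 3.** *Assume (3.2), and let $L,R>0$ and $N=mT$, with integers $m,T\ge1$. Every deterministic method making fewer than $N$ calls has error at least*

$$\varepsilon=\tfrac1{32}LR^\sigma m^{\sigma-1}N^{-\omega}$$

*on some maximum of $m$ convex functions that are $\sigma$-smooth with constant $L$. This maximum has a minimizer of norm at most $R$, and its subgradients have norm at most $4N^{1/q}\varepsilon/R$.*

*Proof.* Divide $N(N+1)$ vectors satisfying (3.2) into $N$ blocks of size $N+1$. In the span of block $t$, choose $u_t$ vanishing at $x_1,\dots,x_t$, with coefficient vector of $\ell_r$-norm $N^{1/q}$. Then $\|u_t\|_*\le2N^{1/q}$, and

$$\Big\|\sum_t\lambda_tu_t\Big\|_*\ge N^{1/q}\|\lambda\|_r\ge\Big|\sum_t\lambda_t\Big|.$$

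By the Hahn–Banach theorem and reflexivity, there is $x^*$ in the unit ball with $\langle u_t,x^*\rangle=-1$ for all $t$. So we have an $N$-rule.

By Lemma 3, the functions $f_i$ in (3.1) are $\sigma$-smooth with constant $4T^{\sigma-1}(2N^{1/q})^\sigma\le16m^{1-\sigma}N^\omega$. By Lemma 4, the rescaled function $2\varepsilon f(x/R)$ has the required properties. ∎

Thus, in these spaces, for $\varepsilon<LR^\sigma m^{-\sigma/q}/32$, estimate (2.2) in Cases b and c can be improved only by a constant and a power of $\Lambda$. Here $G$ must be allowed to reach the order $N^{1/q}\varepsilon/R$. Some such condition is necessary, since mirror descent /15/ needs only $C(GR/\varepsilon)^q$ calls.

**3.** It remains to show that the larger power of $m$ in Case a is needed. The space below combines differences along the branches of a tree, in the spirit of James /17/, with iterated sums of the kind used by Bourgain and Qiu /18, 19/ to violate the UMD property.

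**Theorem 4.** *For every $r\in(1,2]$ and $\alpha\in(0,1)$ there are an $r$-smooth space $E$ and constants $c,C>0$ with the following property. Let $1\le\sigma\le2$, $L,R>0$ and $N=mT$, with integers $m,T\ge1$. Every deterministic method making fewer than $N$ calls has error at least*

$$\varepsilon=cLR^\sigma m^{3\sigma/2-1}N^{-\omega-\alpha}$$

*on some $f\in\mathcal S(2m,L,\sigma)$. This function has a minimizer of norm at most $R$, and its subgradients have norm at most $CN\varepsilon/R$.*

*Proof.* Constants in this proof depend only on $r$ and $\alpha$. Define $p\in(1,2)$ by $1-1/p=\alpha/4$.

*The space.* Consider finitely supported real functions on the infinite rooted binary tree. Let $v0$ and $v1$ be the children of a vertex $v$. Define

$$[z]_v=\Big(|z(v)|^p+\big([z]_{v0}^q+[z]_{v1}^q\big)^{p/q}\Big)^{1/p},$$

with $[z]_v=0$ when $z$ vanishes on the subtree of $v$. Let $[z]$ be the value at the root. This norm dominates the $\ell_p$-norm along every branch. It equals the $\ell_q$-norm if no vertex in the support of $z$ is an ancestor of another.

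Let $\nabla x(v)$ be $x(v)$ minus the value of $x$ at the parent of $v$; at the root put $\nabla x(v)=x(v)$. Let $E$ be the completion of the finitely supported functions in the norm

$$\|x\|=\big(\|x\|_q^q+[\nabla x]^q\big)^{1/q}.$$

We check (3). By Minkowski's inequalities and induction on the depth, $[z]^p$ is subadditive as a function of $|z|^p$, and $[z]^q$ is superadditive as a function of $|z|^q$. For real $a,b$ and a random sign $\theta$, the two-point inequality /14/ gives

$$(\mathbf E|a+\theta b|^p)^{1/p}\ge(a^2+(p-1)b^2)^{1/2}\ge(|a|^q+\mu_0|b|^q)^{1/q},\qquad\mu_0=(p-1)^{q/2}.$$

Consequently

$$(\mathbf E[z+\theta w]^q)^{1/q}\ge(\mathbf E[z+\theta w]^p)^{1/p}\ge\big[(\mathbf E|z+\theta w|^p)^{1/p}\big]\ge([z]^q+\mu_0[w]^q)^{1/q}.$$

The same holds for $\|\cdot\|_q$, and hence for $\|\cdot\|$. This is (3) with $\mu=2^{1-q}\mu_0$.

*The rule.* Let $k$ be the least positive integer for which

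$$\tau:=N2^{-k/q}\le\tfrac1{12}(Nk)^{-1/2}.$$

Then $k\le C\ln(2N)$. Put $H=Nk$. The rule builds a branch $v_0,\dots,v_H$ from the root, adding $k$ vertices at each move.

At move $t$, let $F_t$ be the span of $x_1,\dots,x_t$. Take an Auerbach basis $(y_i)$ of $F_t$, that is, a basis of unit vectors whose coordinate functionals have norm 1. The evaluation functional $e_v(x)=x(v)$ has norm at most $\sum_i|y_i(v)|$ on $F_t$. As a function of $v$, this sum has $\ell_q$-norm at most $N$. Hence, among the $2^k$ vertices lying $k$ levels below $v_{(t-1)k}$, there is one for which it is at most $\tau$. Take this vertex as $v_{tk}$.

Extend the restriction of $e_{v_{tk}}$ to $F_t$ to a functional $\varphi_t\in E^*$ with $\|\varphi_t\|_*\le\tau$. Put

$$u_t=-2B(e_{v_{tk}}-\varphi_t),\qquad B=3(H+2)^{1/q}\le6H^{1/2}.$$

Then $u_t$ vanishes on $F_t$, and $\|u_t\|_*\le4B\le CN$.

Let $\mathbf 1$ be the indicator of the final branch. The function $\nabla\mathbf 1$ equals $1$ at the root, equals $-1$ at $H+2$ vertices none of which is an ancestor of another, and vanishes elsewhere. Hence $\|\mathbf 1\|\le B$. For $x^*=\mathbf 1/B$ we obtain

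$$\langle u_t,x^*\rangle\le-2(1-\tau B)\le-1.$$

So this is an $N$-rule.

*The hidden subspace.* Let $I$ range over the dyadic intervals of integers contained in $\{0,\dots,H\}$. There are at most $2(H+1)$ of them, in $\ell=1+\lfloor\log_2(H+1)\rfloor$ levels. Put $\zeta_I(x)=\sum_{s\in I}\nabla x(v_s)$. Since $[\cdot]$ dominates the $\ell_p$-norm along the branch,

$$\sum_I|\zeta_I(x)|\le\ell\,(H+1)^{\alpha/4}\|x\|.\tag{3.3}$$

There are unit vectors $\xi_I\in\mathbb R^m$ with $|\xi_I\cdot\xi_{I'}|\le C(\ell/m)^{1/2}$ for $I\ne I'$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Let $W\subset E^*$ be spanned by the $m$ coordinates of the map $x\mapsto\sum_I\zeta_I(x)\xi_I$. If $h$ is annihilated by $W$, then taking the scalar product with $\xi_I$ gives

$$|\zeta_I(h)|\le C(\ell/m)^{1/2}\sum_{I'}|\zeta_{I'}(h)|.$$

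Each value $h(v_s)$ is a sum of at most $\ell$ of the numbers $\zeta_I(h)$. By (3.3) and $\tau\le m^{-1/2}$, for such $h$ and all $t$ we have

$$|\langle u_t,h\rangle|\le CB\,\ell^{5/2}(H+1)^{\alpha/4}m^{-1/2}\|h\|\le CN^{1/q+\alpha/2}m^{-1/2}\|h\|.\tag{3.4}$$

Now take the function (3.1) supplied by Lemma 4. Let $W(y)$ be spanned by $W$ and $f_1'(y),\dots,f_m'(y)$. By (3.4) and assertion 3) of Lemma 3, condition (2) holds with constant

$$4T^{\sigma-1}\big(CN^{1/q+\alpha/2}m^{-1/2}\big)^\sigma\le Cm^{1-3\sigma/2}N^{\omega+\alpha}.$$

If $c$ is small enough, the rescaled function $2\varepsilon f(x/R)$ belongs to $\mathcal S(2m,L,\sigma)$ and has the required properties. ∎

To compare Theorems 2 and 4, take $T=m\to\infty$, so that $\Lambda=O(\ln m)$. Let $b<3\sigma/2-1$, and choose $\alpha$ with $2\alpha<3\sigma/2-1-b$. Then $M+(M^bLR^\sigma/\varepsilon)^{1/\omega}=o(N)$, although $N$ calls are necessary. Hence the exponent of $M$ in Case a cannot be lowered for the family of all $r$-smooth spaces. In particular, the UMD assumption cannot be omitted in Case b.
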